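# Strongly polynomial algorithms for the metric fixed route vehicle charging problem with piecewise linear charging, time windows and variable speeds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms for electric vehicle routing must repeatedly decide where and how much to charge along a given sequence of customers. This fixed route vehicle charging problem is often described as NP-hard. We prove that it is solvable in strongly polynomial time when the charging functions are piecewise linear, energy consumption is non-negative, and time and energy satisfy the triangle inequality. The result allows several stops between two customers, time windows, and speed choices governed by convex piecewise linear time–energy trade-offs. It holds for minimizing either the completion time or the route duration. The key step shows that the time–energy Pareto frontier has size linear in the length of the route, for a given number of stations, segments and slopes. For fixed speeds, we minimize the completion time in $O(n^2m^2b\log(nmb))$ operations, with $n$ route arcs, $m$ stations and $b$ segments per charging function. The problem becomes NP-hard if either triangle inequality is dropped. Minimizing distance under time windows is NP-hard even with identical linear chargers, and we give a fully polynomial-time approximation scheme for it. Finally, for the routing problem with customer set $I$, fixed speeds and concave charging functions, we show that $2|I|(m+b-1)$ copies of each station always suffice. This bound is tight for all $m\ge2$ when asymmetric consumption is allowed.

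# 1 Introduction

An electric vehicle (EV) may have to leave its route to visit charging stations (CSs). The time it spends there depends on the charger and on the state of charge (SoC) of its battery. Montoya et al. (2017) modeled this dependence with piecewise linear functions in the electric vehicle routing problem with nonlinear charging function (E-VRP-NL). In that model, evaluating a single customer sequence is already an optimization problem, called the fixed route vehicle charging problem (FRVCP).

Froger et al. (2019) gave an exact labeling algorithm for the FRVCP, later released as software by Kullman et al. (2021). They used it to improve 23 best known E-VRP-NL solutions and proposed it for exact move evaluation in local search. Roberti and Wen (2016) studied charging on a fixed route with time windows, and Deschênes et al. (2020) studied it with variable speeds. Labels that store functions are used in exact routing algorithms with time windows and nonlinear charging (Liang et al., 2021; Lera-Romero et al., 2024). We know of no polynomial bound for station selection with time windows and heterogeneous partial charging, or with speed choices. Indeed, the FRVCP itself is commonly called NP-hard (Löbel et al., 2024; Qin et al., 2026; Uroić and Đurasević, 2026).

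The closest positive results concern shortest paths. Khuller et al. (2011) solved the gas station problem by showing that only polynomially many fuel levels matter, and Dorfman et al. (2024) extended this to negative consumption. Zündorf (2014) and Baum et al. (2019) showed that it suffices to switch between piecewise linear chargers at breakpoints, within an exponential-time algorithm. Pulyassary et al. (2023) obtained a polynomial algorithm for nonlinear charging when the fastest and the most economical paths coincide. They combined the breakpoint property with the fact that a stop without charging can be skipped. We use both ideas. Their argument can be adapted to the FRVCP with fixed speeds and no time windows, so we claim little credit for polynomiality in that special case.

Time windows and speed choices fall outside this approach. A deadline can end a charging operation at a level that depends on the whole earlier schedule. A speed choice makes the consumption between two stops a continuous variable. In both cases the usual list of battery levels no longer suffices.

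This paper makes three contributions, for piecewise linear data and non-negative consumption.

1. Under the triangle inequality, the stations, the charging amounts and the speeds can be jointly optimized under time windows in strongly polynomial time, provided that the time–energy trade-off of each arc is convex. This is our main result. It holds for the completion time (Theorem 5.1) and for the duration with a free departure time (Theorem 5.2). Instead of listing battery levels, we count the local maxima of linear functions over the set of reachable states, and show that each customer adds a bounded number of them (Section 4). For fixed speeds and the completion time, we also give a faster algorithm (Theorem 5.3).
2. We identify two sources of hardness: the failure of either triangle inequality, and a distance objective combined with time windows. The second case admits a fully polynomial-time approximation scheme (FPTAS) that violates no constraint (Section 6).
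3. We determine the worst-case number of CS copies needed by replication-based E-VRP-NL models. Froger et al. (2019) showed that $4|I|$ copies can be necessary for a customer set $I$, and reported knowing no rule that guarantees optimality. With $m\ge2$ stations and concave charging functions of $b$ segments, the exact value over all instances, including asymmetric ones, is $2|I|(m+b-1)$ (Theorem 3.1).

Section 2 defines the problem. Section 3 bounds the number of CS visits, and Section 4 bounds the size of the labels. The algorithms appear in Section 5, the limits of tractability in Section 6, and the conclusions in Section 7. The proofs are in the appendices.

# 2 The fixed route vehicle charging problem with time windows and variable speeds

The route nodes are $0,1,\dots,n$, where $0$ and $n$ stand for the depot. Node $k$ has a finite time window $[\underline t_k,\overline t_k]$. We call the part of the trip between nodes $k-1$ and $k$ *gap* $k$. The battery capacity is $Q$. A *state* is a pair $(t,q)$ of a time and a SoC in $Z=\mathbb R\times[0,Q]$. Let $C=[0,\infty)\times(-\infty,0]$. A state $p$ *dominates* $p'$ if $p'\in p+C$.

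Let $F$ be a set of $m\ge1$ CSs. The charging function $\Phi_s$ of $s\in F$ is continuous, strictly increasing and piecewise linear with at most $b$ segments. It need not be concave. We write $T_s=\Phi_s^{-1}$, so that charging from $y$ to $x\ge y$ takes $T_s(x)-T_s(y)$ time units. Let $B_s\subseteq[0,Q]$ be the set of breakpoints of $T_s$, including $0$ and $Q$.

An arc $(i,j)$ has a minimum time $t_{ij}\ge0$. If it is allotted a time $\tau\ge t_{ij}$, it consumes $e_{ij}(\tau)\ge0$, where $e_{ij}$ is convex, non-increasing and piecewise linear. We say that *speeds are fixed* if every $e_{ij}$ is constant. Service times are included in the times of the arcs leaving each customer. The set of *moves* along $(i,j)$ is

$$K_{ij}=\{(\tau,-\eta):\ \tau\ge t_{ij},\ \eta\ge e_{ij}(\tau)\},$$

and we set $K_{ss}=C$. Note that $K_{ij}+C=K_{ij}$, so a move may include waiting and discarding energy. Discarding is only a convenience: an EV that keeps the energy needs no more time to reach each planned charging level, and can follow the same timetable.

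**Definition 2.1.** *A plan starts at node $0$ with SoC $Q$, visits nodes $1,\dots,n$ in order, and makes finitely many CS visits in each gap. Driving from $i$ to $j$ adds a vector of $K_{ij}$ to the state. A visit to $s$ changes $(t,y)$ into $(t+T_s(x)-T_s(y),x)$ for some $x\ge y$. All states lie in $Z$, and the time at each route node lies in its window.*

The *completion time* of a plan is its time at node $n$. Its *duration* is the completion time minus its time at node $0$.

Except in Proposition 6.1, we assume the *triangle inequality*: in each gap $k$,

$$K_{is}+K_{sj}\subseteq K_{ij}\qquad s\in F,\ i\in F\cup\{k-1\},\ j\in F\cup\{k\}.\tag{1}$$

Thus passing through a CS without charging brings no advantage. For fixed speeds, (1) reads $t_{ij}\le t_{is}+t_{sj}$ and $e_{ij}\le e_{is}+e_{sj}$. For variable speeds, it follows from Jensen's inequality whenever $t_{ij}=d_{ij}/v_{\max}$ and $e_{ij}(\tau)=d_{ij}\psi(\tau/d_{ij})$. Here $d$ is a distance satisfying the triangle inequality, and $\psi\ge0$ is a common convex non-increasing consumption per unit of distance.

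The FRVCP of Froger et al. (2019), who assume both triangle inequalities, is the case with fixed speeds, concave charging functions, and all windows equal to $[0,T_{max}]$.

Let $\Sigma$ consist of $0$ and all slopes of the functions $\Phi_s$ and $-e_{ij}$, and let $\sigma=|\Sigma|$. All data are rational. An algorithm is *strongly polynomial* if its number of arithmetic operations and comparisons is polynomial in the number of input values, and the numbers it computes have polynomial encoding length.

# 3 Number of CS visits and CS copies

An optimal plan may return to the same CS within a gap. The following lemma limits how often this is needed. Let $H=m(b+1)+1$.

**Lemma 3.1.** *Suppose that an EV can go from state $p$ at node $k-1$ to state $p'$ at node $k$ through some sequence of CS visits. Then it can do so through a subsequence of at most $H$ visits. If speeds are fixed and the charging functions are concave, the subsequence can be chosen to contain each CS at most $m+b-1$ times.*

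*Proof.* See Appendix A. ∎

In the E-VRP-NL, an unlimited fleet of initially full EVs serves a customer set $I$ from one depot. Each route lasts at most $T_{max}$, and the total time is minimized. Speeds are fixed, the charging functions are concave, and both triangle inequalities hold. A replication-based model uses one copy of a CS for each visit made to it by the fleet.

**Theorem 3.1.** *Every feasible E-VRP-NL instance has an optimal solution that visits each CS at most $2|I|(m+b-1)$ times. For all $|I|\ge1$, $m\ge2$ and $b\ge1$, there is an instance in which every optimal solution visits one CS at least that many times. This instance is symmetric for $m=2$ and has asymmetric consumption for $m\ge3$.*

*Proof.* See Appendix B. ∎

# 4 Size of the labels

## 4.1 A recursion for the reachable states

A *region* is a finite union of polyhedra $R\subseteq Z$ whose times are bounded below and which satisfies $R=Z\cap(R+C)$. The *frontier* of a non-empty region is the graph of $t\mapsto\max\{q:(t,q)\in R\}$, completed by vertical segments at its jumps and by a downward vertical ray at its left end. It is a polygonal chain that starts vertically and ends horizontally.

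The *label* $L_k$ is the set of states dominated by a state that some feasible partial plan has at node $k$. It is the upper envelope of the SoC functions that Froger et al. (2019) store separately for different station sequences. We have $L_0=Z\cap((\underline t_0,Q)+C)$.

Within gap $k$, let $A_j^h$ be the set of arrival states at $j\in F\cup\{k\}$ after at most $h$ CS visits in that gap, ignoring the window of node $k$. Let $D_s^h$ be the corresponding set of departure states from $s\in F$. Starting from $D_s^0=\varnothing$, we have

$$A_j^h=Z\cap\Big[(L_{k-1}+K_{k-1,j})\cup\bigcup_{s\in F}(D_s^h+K_{sj})\Big],\tag{2}$$

$$D_s^{h+1}=\{(t+T_s(x)-T_s(y),\,x):\ (t,y)\in A_s^h,\ y\le x\le Q\},\tag{3}$$

$$L_k=Z\cap\big((A_k^H\cap W_k)+C\big),\qquad W_k=[\underline t_k,\overline t_k]\times\mathbb R.\tag{4}$$

Equation (4) uses Lemma 3.1. The sets $A_j^h$ and $D_s^h$ increase with $h$.

All these sets are regions. This is immediate for (2) and (4). For (3), let $f(q)$ and $g(q)$ be the earliest times at which SoC $q$ occurs in $A_s^h$ and in $D_s^{h+1}$. Then

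$$g(q)=T_s(q)+\min_{y\le q}\{f(y)-T_s(y)\},\tag{5}$$

and we must check that $g$ is non-decreasing. Let $q<q'$, and let $y$ attain the minimum for $q'$. If $y\le q$, then $g(q)\le g(q')$ because $T_s$ increases. Otherwise $g(q)\le f(q)\le f(y)\le g(q')$.

## 4.2 Peaks

Equation (2) merges many shifted images of the same label, so the number of vertices could seemingly be multiplied in every gap. To rule this out, we examine one direction at a time.

**Definition 4.1.** *Let $\lambda\in(0,\infty)\setminus\Sigma$. A $\lambda$-peak of a set $X\subseteq\mathbb R^2$ is a point of $X$ at which $q-\lambda t$ has a local maximum over $X$, not necessarily strict. We denote the number of $\lambda$-peaks by $\nu_\lambda(X)$.*

**Lemma 4.1.** *If a non-empty region $R$ satisfies $\nu_\lambda(R)\le\nu$ for all $\lambda\in(0,\infty)\setminus\Sigma$, then its frontier has fewer than $2\sigma\nu$ vertices.*

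**Lemma 4.2.** *For every $\lambda\in(0,\infty)\setminus\Sigma$, every gap $k$ and every $h$,*

$$\nu_\lambda(A_j^h)\le\nu_\lambda(L_{k-1})+mb+1,\qquad \nu_\lambda(D_s^{h+1})\le\nu_\lambda(A_s^h)+b,\qquad \nu_\lambda(L_k)\le\nu_\lambda(A_k^H)+2.$$

*Proofs.* See Appendix A. ∎

The first inequality is the central one. An old peak can be inherited only along the direct arc, and in only one way. A peak that requires a detour must end with a positive charge, and that charge must stop at a breakpoint. For each breakpoint, only one history survives.

**Theorem 4.1.** *Under (1), the frontier of $L_k$ has fewer than $2\sigma\,(1+k(mb+3))$ vertices. Every region in (2)–(4) has a frontier with $O(\sigma nmb)$ vertices.*

*Proof.* We have $\nu_\lambda(L_0)=1$, so Lemma 4.2 gives $\nu_\lambda(L_k)\le1+k(mb+3)$. It also gives $O(nmb)$ peaks for the other regions. Apply Lemma 4.1. ∎

# 5 Algorithms for the fixed route vehicle charging problem

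## 5.1 An exact labeling algorithm

Algorithm 1 evaluates the recursion, storing each region as its frontier.

> **Algorithm 1:** Frontier labeling
>
> 1. Initialize $L_0$.
> 2. For $k=1,\dots,n$:
>    - for $h=0,\dots,H$, compute all $A_j^h$ by (2) and all $D_s^{h+1}$ by (5);
>    - compute $L_k$ by (4).
> 3. If $L_n$ is empty, report infeasibility. Otherwise trace a plan back from an earliest state of $L_n$.

**Theorem 5.1.** *Under the assumptions of Section 2, Algorithm 1 finds a plan of minimum completion time or proves that no plan exists. It is strongly polynomial and uses $O(n^2m^4b^2\sigma^2\log(nmb\sigma))$ operations.*

*Proof.* See Appendix A. ∎

Neither the algorithm nor its analysis requires the initial SoC to be $Q$. We use this fact next.

## 5.2 Minimizing the duration

With time windows, leaving later can shorten a route, but it also removes idle time that could have been spent charging. We show that some optimal plan passes through one of polynomially many states, and we solve forward and backward from each of them. Foschini et al. (2014) use a similar division for time-dependent shortest paths without a battery.

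**Lemma 5.1.** *One can compute in strongly polynomial time a set $X\subseteq[0,Q]$ with the following property. If a plan exists, then some plan of minimum duration has, at some route node $k$, a state in $\{\underline t_k,\overline t_k\}\times X$.*

**Theorem 5.2.** *Under the assumptions of Section 2, a plan of minimum duration, if one exists, can be found in strongly polynomial time.*

*Proofs.* See Appendix A. ∎

## 5.3 A faster algorithm for fixed speeds

Now let every consumption $e_{ij}$ be constant. Here we can also allow time-dependent travel times. An EV leaving $i$ at time $t$ can be at $j$ from time $\alpha_{ij}(t)\ge t$ onward, where $\alpha_{ij}$ is continuous, non-decreasing and piecewise linear with at most $\kappa$ pieces. The triangle inequality becomes

$$\alpha_{ij}(t)\le\alpha_{sj}(\alpha_{is}(t)),\qquad e_{ij}\le e_{is}+e_{sj}.\tag{6}$$

We create one copy of each CS per gap; a copy may be visited repeatedly. A *leg* $\ell=(u,v)$ goes from node $0$ or a copy $u$ to node $n$ or another copy $v$ in the same or a later gap. It serves the intermediate route nodes without charging.

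Let $e_\ell$ be the consumption of the leg, and let $\delta_\ell\le\infty$ be the latest departure time that meets its deadlines. Let $\alpha_\ell$ be its arrival function, including any waiting for windows to open. We discard legs that can never be driven. With $B_v=\{0\}$ for $v=n$, a leg leaving a copy has two kinds of *triggers*:

- the levels in $X_\ell=(B_u\cup(e_\ell+B_v))\cap[e_\ell,Q]$;
- the times in $Y_\ell$, which consists of the breakpoints of $\alpha_\ell$ and of $\delta_\ell$ if it is finite.

To *dispatch* a state $(t,x)$ on $\ell$ means to create an arrival $(\alpha_\ell(t),x-e_\ell)$ at $v$, provided that $t\le\delta_\ell$ and $x\ge e_\ell$. Each copy $u$ stores a single number $o_u$, initially $\infty$. Its current level is $S_u(t)=\Phi_u(t-o_u)$, where $\Phi_u$ is extended by the value $Q$, and $S_u=-\infty$ before the first arrival.

> **Algorithm 2:** Time sweep
>
> 1. Dispatch $(\underline t_0,Q)$ on every leg leaving node $0$.
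> 2. Process the following events in order of time:
>    - on an arrival $(t,y)$ at a copy $u$, set $o_u\leftarrow\min\{o_u,\ t-T_u(y)\}$;
>    - for each leg $\ell$ leaving $u$ and each $x\in X_\ell$, dispatch $(t,x)$ on $\ell$ at the first time $t$ with $S_u(t)\ge x$;
>    - for each leg $\ell$ leaving $u$ and each $t\in Y_\ell$, dispatch $(t,S_u(t))$ on $\ell$.
> 3. Stop at the first arrival at node $n$. If there is none, report infeasibility.

**Theorem 5.3.** *For fixed speeds and under (6), Algorithm 2 minimizes the completion time in strongly polynomial time. It uses $O(n^2m^2b\log(nmb))$ operations for constant travel times, and $O(n^2m^2(b+n\kappa)\log(nmb\kappa))$ for time-dependent travel times.*

*Proof.* See Appendix A. ∎

The first bound applies in particular to the FRVCP of Froger et al. (2019).

# 6 Limits of tractability

Neither triangle inequality can be omitted. The usual hardness statement is therefore correct for unrestricted data, although it fails under the assumptions of the E-VRP-NL unless P = NP.

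**Proposition 6.1.** *If the triangle inequality is required only of the times, or only of the consumptions, then minimizing the completion time is NP-hard. This holds with fixed speeds, identical linear charging functions and no binding windows.*

Routing problems with time windows often minimize distance (Schneider et al., 2014; Desaulniers et al., 2016). With partial charging, this objective is hard even without nonlinearity.

**Proposition 6.2.** *Finding a plan of minimum distance under time windows is NP-hard. This holds with fixed speeds and identical linear charging functions, when time, consumption and distance are the same symmetric metric.*

Theorem 4.1 nevertheless yields an approximation scheme when combined with standard cost rounding (Hassin, 1992). Merting et al. (2015) gave such a scheme for EV shortest paths without customer time windows.

**Theorem 6.1.** *In the setting of Section 2, let the arcs have costs $c_{ij}\ge0$ with $c_{ss}=0$ and $c_{ij}\le c_{is}+c_{sj}$ for all $s\in F$. If a plan exists, then one of cost at most $1+\varepsilon$ times the minimum can be found in time polynomial in the input size and $1/\varepsilon$. It meets all time windows and battery constraints exactly.*

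*Proofs.* See Appendix A. ∎

# 7 Conclusions

We have shown that, under the triangle inequality, the time-optimal operation of an EV on a fixed route is a strongly polynomial problem. Heterogeneous piecewise linear chargers, repeated stops, time windows and convex piecewise linear speed trade-offs can all be present together. A single label of size $O(\sigma nmb)$ describes everything that a customer sequence can achieve in time and energy, so station sequences need not be enumerated. We have also determined the worst-case number of CS copies for the E-VRP-NL.

These are worst-case results, and we have not run computational experiments. A natural next step is to test frontier labels in pricing algorithms and Algorithm 2 in local search.

# A Proofs

⋆ *Proof of Lemma 3.1.* Take a shortest subsequence $s_1,\dots,s_h$ through which the EV can go from $p$ to $p'$. Let $y_i$ and $x_i$ be the arrival and departure levels of visit $i$. Since $K_{ij}+C=K_{ij}$, a departure state can always be replaced by one that dominates it. Every way of going from $p$ to $p'$ through this subsequence has two properties.

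(i) *We have $y_i<x_i$ for all $i$.* Otherwise (1) would allow us to omit visit $i$.

(ii) *If $s_i=s_l=s$ and $i<l$, then $x_i<y_l$.* Otherwise, omit visits $i+1,\dots,l$ and charge to $\max\{y_i,x_l\}$ at visit $i$. As $y_l\le x_i$, this takes at most $T_s(x_i)-T_s(y_i)+T_s(x_l)-T_s(y_l)$. The new departure state thus dominates that of visit $l$, contradicting minimality.

Consider $i=1,\dots,h-1$ in turn. Keep $y_i$, $x_{i+1}$ and the move $(\tau_i,-\eta_i)$ from $s_i$ to $s_{i+1}$. Replace $x_i$ by a minimizer of

$$T_{s_i}(x)-T_{s_{i+1}}(x-\eta_i)\quad\text{over}\quad\max\{y_i,\eta_i\}\le x\le\min\{Q,\,x_{i+1}+\eta_i\}.\tag{7}$$

This does not delay the departure from $s_{i+1}$. We choose the minimizer at an endpoint or a breakpoint. By (i), it is neither $y_i$ nor $x_{i+1}+\eta_i$. Hence $x_i\in B_{s_i}$ or $y_{i+1}\in B_{s_{i+1}}$, and later steps do not change these two values. By (i) and (ii), the $2h$ pairs $(s_i,y_i)$ and $(s_i,x_i)$ are distinct. Therefore $h-1\le\sum_s|B_s|\le m(b+1)$.

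Now let speeds be fixed and the charging functions concave. Before the above procedure, decrease each $\eta_i$ continuously to $e_{s_is_{i+1}}$. This raises $y_{i+1}$, which never reaches $x_{i+1}$ by (i). Since $T_{s_{i+1}}$ is convex, the function in (7) is concave between consecutive points of $B_{s_i}$. We can thus choose $x_i\in B_{s_i}$ or $x_i=e_{s_is_{i+1}}$. Moreover, $s_{i+1}\ne s_i$ by (ii).

By (i) and (ii), the visits to a CS $s$ other than its last have distinct departure levels in $(0,Q)$. There are at most $(b-1)+(m-1)$ possible levels, so $s$ has at most $m+b-1$ visits. ∎

⋆ *Proof of Lemma 4.1.* An edge with a finite slope $\lambda\notin\Sigma$ would contain infinitely many $\lambda$-peaks. All slopes therefore lie in $\Sigma\cup\{\infty\}$, whose elements we write as $0=\rho_0<\dots<\rho_\sigma=\infty$. Choose $\lambda_r\in(\rho_{r-1},\rho_r)$ for $r=1,\dots,\sigma$.

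A vertex at which the slope passes from above $\lambda_r$ to below it is a $\lambda_r$-peak, so there are at most $\nu$ such vertices. The slope starts at $\infty$ and ends at $0$, so it crosses $\lambda_r$ upward fewer than $\nu$ times. At each vertex it crosses some $\lambda_r$. Summing over $r$ gives the bound. ∎

⋆ *Proof of Lemma 4.2.* Fix $\lambda$. We use four elementary facts.

(a) If $X\subseteq Y$, then a peak of $Y$ that lies in $X$ is a peak of $X$.

(b) If $p'+z$ is a peak of $X+K$, with $p'\in X$ and $z\in K$, then $p'$ is a peak of $X$ and $z$ is a peak of $K$.

(c) Each $K_{ij}$ has exactly one peak, which we call $z_{ij}$. Indeed, $-e_{ij}(\tau)-\lambda\tau$ is concave, tends to $-\infty$, and has no constant piece because $\lambda\notin\Sigma$.

(d) No other point of a region dominates one of its peaks. Otherwise the segment joining the two points would lie in the region, and $q-\lambda t$ would increase along it. In particular, a region has at most one peak on each horizontal or vertical line.

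*Charging.* Let $p'$ be a peak of $D_s^{h+1}$. If $p'\in A_s^h$, then it is a peak of $A_s^h$ by (a). Otherwise it arises in (3) with $x>y$. If $x\notin B_s$, we can vary $x$ slightly in both directions, and $q-\lambda t$ changes at the non-zero rate $1-\lambda T_s'(x)$. This is impossible at a peak. Hence

$$\text{every peak of }D_s^{h+1}\text{ outside }A_s^h\text{ has its SoC in }B_s\setminus\{0\}.\tag{8}$$

Together with (d), this proves the second inequality.

*Driving.* By (d), at most one peak of $A_j^h$ has SoC $0$. Let $p$ be a peak with positive SoC. The bracketed union in (2) contains no SoC above $Q$, so it coincides with $A_j^h$ near $p$. Thus $p$ is a peak of that union. Let $h'\le h$ be the smallest index with $p\in A_j^{h'}$.

If $h'=0$, then $p\in L_{k-1}+K_{k-1,j}$. By (a)–(c), $p-z_{k-1,j}$ is a peak of $L_{k-1}$. There are at most $\nu_\lambda(L_{k-1})$ such points $p$.

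If $h'\ge1$, then $p\in D_s^{h'}+K_{sj}$ for some $s$, and this set is contained in the union. By (a)–(c), $p=p'+z_{sj}$ for a peak $p'$ of $D_s^{h'}$. Applying (1) to each term of (2) gives

$$Z\cap(A_s^{h'-1}+K_{sj})\subseteq A_j^{h'-1}.\tag{9}$$

The minimality of $h'$ therefore implies $p'\notin A_s^{h'-1}$. By (8), the SoC of $p'$ lies in $B_s\setminus\{0\}$. So $p$ lies on one of at most $mb$ horizontal lines, and these lines do not depend on $h'$. Fact (d) completes the proof of the first inequality.

*Time window.* By (d), a peak of $L_k$ lies in $A_k^H\cap W_k$, and by (a) it is a peak of that set. If its time is interior to the window, it is a peak of $A_k^H$. By (d), at most two other peaks exist. ∎

⋆ *Proof of Theorem 5.1.* Correctness follows from (2)–(4). By Theorem 4.1, every frontier has $N=O(\sigma nmb)$ edges.

For a region $R$, the set $R+K_{ij}$ is the union of the sets $E+K_{ij}$ over the non-vertical frontier edges $E$ of $R$. Each of these sets is convex, has $O(\sigma)$ edges, and is computed in $O(\sigma)$ operations. Thus (2) asks for the upper envelope of $O(m\sigma N)$ segments and rays. The upper envelope of $r$ segments can be computed in $O(r\log r)$ operations (Hershberger, 1989). Operations (4) and (5) each need one linear scan. There are $O(nHm)$ envelopes to compute, which gives the stated bound.

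It remains to bound encoding lengths. Each region is a union of projections of polyhedra. There is one polyhedron for each choice of at most $n(H+1)$ visits and of the segments containing their arrival and departure levels. Each has a description of polynomial size, so its vertices and extreme rays, and those of its projection, have polynomial size (Schrijver, 1986, Chapter 10).

A frontier vertex is a vertex of one projection or the intersection of two edges of projections. It therefore has polynomial size. Every intermediate number is obtained from these vertices and the data by a bounded number of operations. Tracing a plan back takes $O(nH)$ steps, each applying an affine map with coefficients of polynomial size. ∎

⋆ *Proof of Lemma 5.1.* By convexity, $K_{ij}$ is the set of vectors

$$(t_{ij},-e_{ij}(t_{ij}))+\sum_r\theta_rg_r,\qquad0\le\theta_r\le\bar\theta_r.$$

There is one *generator* $g_r=(1,\rho)$ for each piece of $-e_{ij}$, where $\rho$ is its slope and $\bar\theta_r\le\infty$ its length. There is one further generator $(0,-1)$, with $\bar\theta_r=\infty$.

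Index separately the generators of all arcs incident to a route node. Their number is $G=O(nm\sigma)$. Choose integer weights $\omega_r$ such that the lines $\{\pi\in\mathbb R^2:\pi\cdot g_r=\omega_r\}$ are distinct and no three meet in a point. This can be done greedily, because each choice excludes fewer than $G^2$ values. The generators of other arcs get weight zero.

*Choice of a plan.* By Lemma 3.1, the minimum duration is attained. Take an optimal plan with the fewest CS visits. Fix its visit sequence and, at each visit, segments of $T_s$ containing the arrival level $y$ and the departure level $x$.

The plans consistent with these choices form a polytope. Its variables are the two coordinates of the initial state, the values $\theta_r$ of each move, and the departure levels. Every state is an affine function of them. The constraints are the bounds on $\theta_r$, the inequalities $x\ge y$, and *state constraints*. A state constraint bounds either the time at a route node by an end of its window, or the SoC of a state by a value in $\bigcup_sB_s$.

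On the face of minimum duration, choose a vertex minimizing $\sum_r\omega_r\theta_r$. By (1) and the minimality of the number of visits, no inequality $x\ge y$ is tight there.

*Two tight constraints in one block.* Call a variable *free* if it is a departure level or a value $\theta_r$ strictly between its bounds. Suppose that there are $f$ free variables, and fix the other values $\theta_r$. Since we are at a vertex, the tight state constraints have rank $f+2$ in the remaining variables.

List the states of the plan in order, and cut the list at each move or charging operation that has a free variable. This gives at most $f+1$ blocks. The states of a block differ by constant vectors. Its tight constraints thus have rank at most one, unless they include both a time constraint and a SoC constraint. Some block must therefore include both.

In that block, take a state with a tight time constraint and a state with a tight SoC constraint, as close to each other in the list as possible. They may coincide. No state strictly between them has a tight constraint. The time-tight state is at a route node, and no charging separates the two states. They are therefore joined by a path of consecutive route nodes, possibly with a CS at one end. There are $O(n^2m)$ such paths.

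*Possible moves along this path.* Consider a small change of the values $\theta_r$ on the path that respects their bounds and preserves $\sum_r\theta_rg_r$. It affects only the interior states, so it preserves feasibility and duration. Hence $\theta$ is a local, and thus global, minimizer of $\sum_r\omega_r\theta_r$ subject to these bounds and two equations.

By linear programming duality, there is a vector $\pi\in\mathbb R^2$ such that

$$\theta_r=0\ \text{ if }\ \pi\cdot g_r<\omega_r,\qquad\theta_r=\bar\theta_r\ \text{ if }\ \pi\cdot g_r>\omega_r.$$

Equality $\pi\cdot g_r=\omega_r$ holds for at most two indices. Their values $\theta_r$ are also at a bound, since they are not free. An arrangement of $G$ lines has $O(G^2)$ faces of all dimensions. We can therefore list $O(G^2)$ candidates for the total energy used along each path.

Let $X$ consist of all numbers in $[0,Q]$ obtained by adding a candidate to, or subtracting it from, a value in $\bigcup_sB_s$. It contains the SoC of the time-tight state. ∎

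⋆ *Proof of Theorem 5.2.* Enumerate all nodes $k$ and states $(t,q)\in\{\underline t_k,\overline t_k\}\times X$. For each of them, Algorithm 1 gives the earliest completion from that state.

To find the latest departure that reaches this state, reverse the route and map every state $(t',q')$ to $(-t',Q-q')$. A move in $K_{ij}$ becomes the same vector on the reversed arc. The windows are negated, and $T_s$ becomes $q'\mapsto T_s(Q)-T_s(Q-q')$. The reversed instance satisfies the assumptions of Section 2, which do not require concavity. Algorithm 1, started from $(-t,Q-q)$, thus gives the latest departure with initial SoC at most $Q$. Any surplus from starting full can be discarded.

Whenever both parts exist, they combine into a plan. By Lemma 5.1, the shortest of these plans is optimal. ∎

⋆ *Proof of Theorem 5.3.* By induction over the events, each arrival is achieved by a feasible partial plan. We show that the algorithm reaches node $n$ by the optimal time.

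Take an optimal plan with the fewest visits, made at copies $u_1,\dots,u_h$. By monotonicity, we may assume that it starts at $\underline t_0$, discards no energy, and waits only for windows to open. Consecutive copies are distinct, since they could otherwise be merged. By (6), every optimal plan with these visits charges a positive amount at each of them.

Consider $i=1,\dots,h-1$ in turn, and let $\ell=(u,v)=(u_i,u_{i+1})$. Let $(t_i,y_i)$ be the arrival state at $u$. Charging to $x$ ends at time $t(x)=t_i+T_u(x)-T_u(y_i)$. Keeping the next departure level $x_{i+1}$, choose $x_i$ to minimize the departure time from $v$,

$$\alpha_\ell(t(x))+T_v(x_{i+1})-T_v(x-e_\ell),$$

subject to $\max\{y_i,e_\ell\}\le x\le\min\{Q,x_{i+1}+e_\ell\}$ and $t(x)\le\delta_\ell$. This is a continuous piecewise linear function on a compact interval, so we can choose an endpoint or a breakpoint. The plan stays optimal, which excludes $x_i=y_i$ and $x_i=x_{i+1}+e_\ell$. Hence

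$$x_i\in X_\ell\quad\text{or}\quad t(x_i)\in Y_\ell.\tag{10}$$

Earlier legs are unaffected. On the last leg, take $x_h=\max\{y_h,e_\ell\}$. The charge must be positive, so $x_h=e_\ell$ and (10) holds there too.

We claim that the algorithm creates an arrival dominating each arrival of this plan, unless it has already stopped. This holds for the first leg. Suppose that it holds at $u=u_i$. After time $t_i$ we then have $o_u\le t_i-T_u(y_i)$. Since $t(x_i)>t_i$, it follows that $S_u(t(x_i))\ge x_i$.

If $x_i\in X_\ell$, that trigger fires no later than $t(x_i)$. If $t(x_i)\in Y_\ell$, that trigger dispatches a level of at least $x_i$. In both cases the next arrival of the plan is dominated. The claim follows, and with it optimality.

There are $O(n^2m^2)$ legs. For constant travel times, $\alpha_\ell$ has the form $\max\{t+a,a'\}$. In general it has $O(n\kappa)$ pieces, because the numbers of pieces add under composition of monotone functions. Each $\alpha_\ell$ is computed from a shorter composition in time linear in this bound.

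Each trigger fires at most once and creates at most one arrival. Sort the level triggers of each copy $u$, and keep only the lowest unfired level $x$ in the event heap. Its key is the larger of the current time and $o_u+T_u(x)$. Each event then needs $O(1)$ heap operations, which gives the stated bounds. Finally, each arrival is an affine function of one earlier arrival, with coefficients of polynomial size. The chains of events have polynomial length, so all encoding lengths are polynomial. ∎

⋆ *Proof of Propositions 6.1 and 6.2.* We reduce from the NP-complete subset sum problem. We are given positive integers $w_1,\dots,w_n$ with $n\ge3$ and sum $\bar w$, and a target $0<w^*<\bar w$. The question is whether $w(J):=\sum_{k\in J}w_k$ equals $w^*$ for some $J$.

Place the route on a cycle of $n$ edges, each of length $\Lambda=4\bar w$. Attach a CS $s_k$ to the midpoint of edge $k$ by a spur of length $w_k/2$. Let $d$ be the shortest path metric. In gap $k$, visiting $s_k$ adds $w_k$ to the distance, and visiting any other CS adds at least $\Lambda$. Let $J$ be the set of gaps $k$ in which $s_k$ is visited. In the first two constructions, the EV starts at time $0$ and charging takes two time units per unit of energy.

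*Only the times are metric.* Let $t=d$ and $Q=\bar w-w^*$. Set $e_{k-1,k}=w_k$ and $e_{k-1,s_k}=e_{s_k,k}=0$, and let all other arcs consume $Q+1$. The completion time is at least

$$n\Lambda+w(J)+2\max\{0,w^*-w(J)\}.$$

This exceeds $n\Lambda+w^*$ unless $w(J)=w^*$. In that case, the value $n\Lambda+w^*$ is attained without charging.

*Only the consumptions are metric.* Let $e=d$ and $Q=n\Lambda+w^*$. Set $t_{k-1,k}=w_k$ and $t_{k-1,s_k}=t_{s_k,k}=0$, and let all other arcs take time $\bar w$. A plan using one of those other arcs takes at least $\bar w$. Any other plan takes at least

$$\bar w-w(J)+2\max\{0,w(J)-w^*\}.$$

A completion time of at most $\bar w-w^*$ is thus attainable exactly when $w(J)=w^*$ for some $J$. This proves Proposition 6.1.

*Distance objective.* Let $t=e=d$ and $Q=n\Lambda-w^*$, and let all CSs charge at unit rate. The window of node $k$ is the single instant $k\Lambda+3(w_1+\dots+w_k)$. Gap $k$ has slack $3w_k<\Lambda$, so only $s_k$ can be visited in it. A visit leaves time to charge at most $2w_k$, for a net gain of at most $w_k$. Feasibility therefore requires $w(J)\ge w^*$.

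Conversely, let $w(J)\ge w^*$ and charge $2w_k$ at $s_k$ for each $k\in J$. After charging, the SoC is at most $Q-\Lambda/2+3\bar w/2<Q$. On arrival at a CS, it is at least $\Lambda/2-w^*-\bar w/2>0$. At the end, it is $w(J)-w^*\ge0$. The plan is feasible and has length $n\Lambda+w(J)$. The minimum distance is thus $n\Lambda+w^*$ exactly when the subset sum instance has a solution. ∎

⋆ *Proof of Theorem 6.1.* Passing to a subsequence of visits does not increase the cost. By Lemma 3.1, some optimal plan thus has at most $N=n(H+1)$ arcs. We try every possible value $c^*$ of its largest arc cost, and return the cheapest plan found.

If $c^*>0$, let $\delta=\varepsilon c^*/N$ and $\hat c_{ij}=\lceil c_{ij}/\delta\rceil$. If $c^*=0$, let $\hat c_{ij}$ be $1$ on arcs of positive cost and $0$ on the others. In both cases $\hat c$ satisfies the triangle inequality. For the correct $c^*$, the optimal plan has rounded cost at most $\Gamma=N\lceil N/\varepsilon\rceil$. A plan of minimum rounded cost then has true cost $0$ if $c^*=0$. Otherwise its true cost is at most $\mathrm{OPT}+N\delta\le(1+\varepsilon)\mathrm{OPT}$.

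To find such a plan, index all regions by an integer budget $\gamma\le\Gamma$. They are empty for $\gamma<0$, and $L_0(\gamma)=L_0$ for $\gamma\ge0$. In (2), compute $A_j^h(\gamma)$ from $L_{k-1}(\gamma-\hat c_{k-1,j})$ and $D_s^h(\gamma-\hat c_{sj})$. Equations (3) and (4) keep the budget unchanged. The regions increase with $\gamma$, so the triangle inequality for $\hat c$ gives the analogue of (9):

$$Z\cap\big(A_s^{h}(\gamma-\hat c_{sj})+K_{sj}\big)\subseteq A_j^{h}(\gamma).$$

The case $h'=0$ in the proof of Lemma 4.2 still involves a single earlier label. That proof therefore gives

$$\nu_\lambda(L_k(\gamma))\le\nu_\lambda\big(L_{k-1}(\gamma-\hat c_{k-1,k})\big)+mb+3,$$

and likewise for the other regions. The bounds of Theorems 4.1 and 5.1 hold for each of the $\Gamma+1$ budgets. We trace a plan back from the smallest $\gamma$ with $L_n(\gamma)\ne\varnothing$. ∎

# B Instances requiring the maximum number of CS copies

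⋆ *Proof of Theorem 3.1.* After empty routes are removed, a solution has at most $|I|$ routes and hence at most $2|I|$ gaps. Applying Lemma 3.1 to each gap proves the upper bound.

*The instance.* Let $\mu=2m$, $M=10b^2\mu$ and $Q=(2b-1)M$. The network is a star whose hub is a CS $s$. Its leaves are the depot, the customers, and the CSs $f,f_1,\dots,f_{m-2}$. Each spoke takes time $1/4$ in either direction and has the following consumption.

| Leaf | From the hub | To the hub |
|---|---|---|
| depot | $Q$ | $Q$ |
| customer | $Q/2$ | $Q/2$ |
| $f$ | $\mu$ | $\mu$ |
| $f_j$ | $2j-1$ | $Q-2j$ |

The time and consumption between two leaves are the sums through the hub, so both triangle inequalities hold.

Let $T_{f_j}(q)=q/(2Q)$. Divide $[0,Q]$ into blocks of length $M$, numbered $l=1,\dots,2b-1$. On block $l$, let $T_s'$ be the smallest even integer that is at least $l$, and let $T_f'$ be the smallest odd integer that is at least $l$. Both charging functions are concave with $b$ segments. Station $f$ is faster on odd blocks and $s$ is faster on even blocks, in each case by one time unit per unit of energy.

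Every service time is $g=1+4bQ$, and $T_{max}=2g$. No route can serve two customers. A route with one customer is feasible, since $T_s(Q)\le2bQ$. Such a route reaches the hub empty and must leave it full, once before the customer and once after. Call each of these two phases a *climb*. An optimal solution contains $2|I|$ climbs, each of minimum duration. It suffices to show that every such climb visits $s$ at least $m+b-1$ times.

*Structure of an optimal climb.* A climb consists of charges at the hub and excursions to other CSs. We view a trip between two leaves as passing the hub without visiting it. In an optimal climb, each excursion raises the level measured at the hub, since it could otherwise be omitted. The steps thus partition $[0,Q]$ into intervals. An interval $[x,x']$ can be covered in three ways:

- by $s$, in time $T_s(x')-T_s(x)$;
- by $f_j$, exactly when $[x,x']\subseteq[2j-1,2j]$, in time at most $1$;
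- by $f$, exactly when $[x,x']\subseteq[\mu,Q-\mu]$, in time $\frac12+T_f(x'+\mu)-T_f(x-\mu)$. This exceeds $T_f(x')-T_f(x)$ by an amount between $0$ and $4b\mu$.

Let $V=\int_\mu^Q\min\{T_s',T_f'\}\,dq$. Using $f$ on the odd blocks within $[\mu,Q-\mu]$, and $s$ elsewhere, takes at most

$$V+3\mu+4b^2\mu\le V+7b^2\mu.$$

Only $s$ and $f$ can cover levels above $\mu$. A climb that never uses the faster of them on some block therefore takes at least $V+M-\mu>V+7b^2\mu$. So an optimal climb uses $f$ on every odd block and $s$ on every even block.

It also uses every $f_j$. Otherwise $s$ would cover $[2j-1,2j]$ in time $2$, and an excursion to $f_j$ would be faster.

*Counting the visits.* Only $s$ can cover the $m-1$ intervals $(2j-2,2j-1)$ for $j=1,\dots,m-1$, and the final interval $(Q-\mu,Q)$. Together with the $b-1$ even blocks, these give $m+b-1$ charging operations at $s$. Any two consecutive ones are separated by an excursion to some $f_j$ or to $f$, so they are distinct visits. ∎
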